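# THE PRICE OF STARTING LANCZOS FROM THE GRADIENT: A SHARP COMPLEXITY EXPONENT FOR SECOND-ORDER CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

Truncated Newton methods often take both their Newton-type and their negative curvature directions from the Krylov space generated by the current gradient and Hessian. We determine what this costs, in exact arithmetic, when the starting point is uniformly distributed in a ball and the gradient and Hessian are Lipschitz continuous. The methods considered are monotone and satisfy a sufficient decrease condition at points where the gradient dominates the curvature. They are otherwise arbitrary.

We prove that every such method needs, in the worst case, $\Omega(\epsilon^{-13/4})$ gradients and Hessian-vector products to find an $\epsilon$-approximate second-order critical point, in a dimension polynomial in $1/\epsilon$. Starting the Lanczos process from fresh random vectors is known to give the exponent $7/4$. We also prove that $13/4$ is sharp. A deterministic method in the class attains it up to logarithmic factors, provided the third derivative is Lipschitz continuous. That Lipschitz constant and the dimension enter only logarithmically.

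*Keywords:* Negative curvature; Krylov methods; Lanczos methods; Saddle points; Worst-case complexity

## 1. INTRODUCTION

This paper concerns the cost of finding second-order critical points for the large scale problem
$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$
Write $g(x)$ and $H(x)$ for the gradient and the Hessian of $f$. We assume that
$$\|H(x)\|\le L_1,\qquad \|H(x)-H(y)\|\le L_2\|x-y\|,\tag{1.2}$$
and that $f(x_0)-\inf f\le\Delta$ at every possible starting point $x_0$. A point is *$\epsilon$-critical* if
$$\|g(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(H(x))\ge-\sqrt{L_2\epsilon}.$$

Gould, Lucidi, Roma and Toint [8] obtain a Newton-type direction and a negative curvature direction from a single conjugate gradient/Lanczos process started at the gradient. They point out that this process can miss the leftmost eigenvectors, and regard that as an event of probability zero. The same difficulty remains in recent work, where it is handled by a detectability assumption [16]. Complexity analyses usually avoid it by drawing fresh random vectors. This gives $\tilde O(\epsilon^{-7/4})$ gradients and products [3, 15], or $\tilde O(\epsilon^{-2})$ gradients for perturbed gradient descent [9]. Here $\tilde O$ hides logarithmic factors.

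Is the gradient an adequate substitute for these random vectors? With no randomness at all, a number of products proportional to $n$ is necessary [6, Section 9.2]. We therefore ask the question for a random starting point.

Earlier results address particular algorithms or single subproblems. Gradient descent almost surely avoids strict saddles [12], but may take exponential time to do so [7]. For one regularized quadratic, the Lanczos error bounds of [2] depend logarithmically on the leftmost component of the gradient. These results do not say how small that component must become during a minimization, or whether a better choice of steps can prevent it from shrinking.

We settle the question for the methods satisfying Conditions 1 and 2 below. Let $N$ be of order $\Delta L_2^{1/2}\epsilon^{-3/2}$, and let $\kappa=L_1/\sqrt{L_2\epsilon}$. Random Lanczos vectors give the cost $\tilde O(N\sqrt\kappa)$. Theorem 3.1 shows that, for small $\epsilon$ and $L_1^3\le\Delta L_2^2$, gradient-started methods need $\Omega(N^2\sqrt\kappa)$. The exponent $13/4$ holds without this restriction on $L_1$. In the worst case these methods are thus slower than perturbed gradient descent, even if their coefficients are chosen with full knowledge of $f$. Theorem 4.1 gives the matching bound $\tilde O(N^2\sqrt\kappa)$ when the third derivative is Lipschitz continuous.

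Several ingredients are borrowed. Successive saddles come from [7], and the successive activation of variables follows [4]. Our algorithm uses Nesterov's recurrence [14] with a restart on distance travelled, in the spirit of [13]. The proof that it stalls only on a thin set adapts the two-point argument of [9]. The new ingredients are a construction that forces contraction on the whole class, a bound on the total amplification by arbitrary Krylov polynomials, and a shadowing argument that carries the randomness of $x_0$ to the last iterate.

Section 2 describes the class and the algorithm. Section 3 proves the lower bound, and Section 4 the upper bound.

## 2. THE KRYLOV FRAMEWORK

Let $g_k=g(x_k)$, $H_k=H(x_k)$ and $s_k=x_{k+1}-x_k$.

**CONDITION 1** *For each $k$ there is $m_k\ge1$ such that*
$$s_k\in\operatorname{span}\{g_k,H_kg_k,\dots,H_k^{m_k-1}g_k\}.$$

The *cost* of reaching $x_K$ is $\sum_{k<K}m_k$. Function values are free. Call $x$ *steep* if $\|g(x)\|\ge\epsilon$ and $\|H(x)\|^2\le L_2\|g(x)\|$.

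**CONDITION 2** *The values $f(x_k)$ are nonincreasing. Moreover, for a fixed $\theta\in(0,1]$,*
$$f(x_k)-f(x_{k+1})\ge\theta\|g_k\|\,\|s_k\|\quad\text{whenever }x_k\text{ is steep}.\tag{2.1}$$

No bound on the steplength is imposed. Inequality (2.1) holds for Armijo steps along gradient-related directions. It also holds, by taking a weighted geometric mean, when the decrease is at least
$$\theta\max\Big\{\min\big(\|g_k\|^2/\|H_k\|,\ \|g_k\|^{3/2}L_2^{-1/2}\big),\ L_2\|s_k\|^3\Big\}.$$
These are the Cauchy and cubic decreases familiar from cubic regularization [5].

The Newton-type steps of [8] satisfy both conditions. Its negative curvature steps do so if the selection test is applied to the step actually taken. We make no such claim for the test with a unit step.

We now give one member of the class. In the rest of this section and in Section 4, we rescale $x$ and $f$ so that $\epsilon=L_2=1$. Then $L_1$ becomes $\kappa$, which we assume is at least one. Given an integer $T\ge2$, set
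$$h=\frac1{4\kappa},\qquad\beta=\frac{1-\sqrt h}{1+\sqrt h},\qquad\ell=1+\log T,\qquad r=\frac1{200\ell}.$$

### 2.1. Truncated Krylov Algorithm

**Step 0 Start.** Choose $x_0$ and set $k=0$.

**Step 1 Inner iteration.** Let $A=H_k+\frac14I$ and $w_{-1}=w_0=0$. For $t=0,\dots,T-1$, compute
$$p_t=w_t+\beta(w_t-w_{t-1}),\qquad w_{t+1}=p_t-h(Ap_t+g_k).\tag{2.2}$$
Go to Step 2 as soon as some $\|w_m\|\ge r$. If this never happens, go to Step 3.

**Step 2 Damped step.** Set $x_{k+1}=x_k+\frac14w_m$, increase $k$, and return to Step 1.

**Step 3 Termination.** Return $x_{k+1}=x_k+w_T$.

The recurrence approximates a regularized Newton direction on the positive spectrum of $A$ and amplifies the negative spectrum. To analyse it, define for real $a\le2\kappa$
$$G_{-1}=0,\quad G_0=1,\quad G_{j+1}=(1-ha)\big((1+\beta)G_j-\beta G_{j-1}\big),$$
$$q_t=h\sum_{j=0}^{t-1}G_j,\qquad\varphi_t=1-aq_t,\qquad J_t=1-\tfrac14\big(a-\tfrac14\big)q_t.$$
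Then $w_t=-q_t(A)g_k$ and $g_k+Aw_t=\varphi_t(A)g_k$.

**LEMMA 2.1** *Let $1\le m\le T$.*

(i) *$q_m\ge0$, $\varphi_m\ge-1$ and $J_m\ge\frac12+\frac1{16}q_m$. If $a\ge0$, then $|G_j|\le j+1$.*

(ii) *For $0\le j<m$, we have $h|G_j|\le32\big(\frac1{j+1}+\frac1{m-j}\big)J_m$.*

(iii) *If $a\le-\frac14$, then $G_j\ge(1+\sqrt h/10)^j$.*

(iv) *Suppose $T\ge C\sqrt\kappa\log(2\kappa)$ for a large absolute constant $C$. Then $q_T\ge\frac12$ for $a\le1$, and $|\varphi_T|\le3q_T$ for $a\ge-\frac12$.*

*Proof* The characteristic polynomial of the recurrence is $(z-1)(z-\beta)+ha((1+\beta)z-\beta)$. In terms of Chebyshev polynomials of the second kind,
$$G_j=((1-ha)\beta)^{j/2}\,U_j\Big(\sqrt{(1-ha)/(1-h)}\Big).\tag{2.3}$$
There are three cases.

- If $a\ge1$, then $|G_j|\le(j+1)e^{-j\sqrt h}$, and hence $h|G_j|\le1/(j+1)$.
- If $0\le a<1$, the roots satisfy $0<z_-<z_+\le1$. The ratio $G_j/(j+1)$ is the mean of $z^j$ on $[z_-,z_+]$, so it is positive and nonincreasing. Thus $q_m\ge(j+1)hG_j/2$ for $j<m$.
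- If $a<0$, the roots are positive, $z_+>1$ and $G_{j+1}\ge z_+G_j$. Thus $q_m\ge(m-j)hG_j$. For $a\le-\frac14$ the characteristic polynomial is negative at $1+\sqrt h/10$, which gives (iii).

The $\varphi_t$ obey the same recurrence, with $\varphi_{-1}=\varphi_0=1$. For $a>0$, put $s=ha$ and $Y=\varphi_t+\beta(\varphi_t-\varphi_{t-1})$. Then
$$s\varphi_t^2+(Y-\varphi_t)^2-s\varphi_{t+1}^2-(\varphi_{t+1}-\varphi_t)^2=s(Y-\varphi_t)^2+s^2(1-s)Y^2\ge0.$$
Hence $s\varphi_t^2+(\varphi_t-\varphi_{t-1})^2$ is nonincreasing, and $|\varphi_t|\le1$. For $a\le0$ we have $q_t\ge0$ and $\varphi_t\ge1$. Since $J_m=(3+\varphi_m)/4+q_m/16$, this proves (i). The three cases then give (ii).

For $a\ge1$, the identity $\varphi_T=G_T-(1-ha)\beta G_{T-1}$ and the choice of $T$ give $|\varphi_T|\le h\le(1-h)/a\le q_T$. For $a\le1$, (2.3) is nonincreasing in $a$, so $q_T(a)\ge q_T(1)\ge\frac12$. Therefore $|\varphi_T|\le1+q_T\le3q_T$ on $[-\frac12,1]$. ∎

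**LEMMA 2.2** *The algorithm satisfies Conditions 1 and 2 with $\theta=\frac12$. Step 2 reduces $f$ by at least $r^2/160$. If $T$ is as in Lemma 2.1(iv) and Step 3 is reached with $\lambda_{\min}(H_k)>-\frac34$, then the returned point is $\epsilon$-critical.*

*Proof* Condition 1 is immediate. If $m=1$, then $s_k=-g_k/(16\kappa)$ and the decrease is at least $\frac{31}{32}\|g_k\|\|s_k\|$, which suffices.

Otherwise $h\|g_k\|<r$. Every $p_t$ used has norm at most $3r$, so $\|s_k\|\le2r$. Let $\mathcal M(w)=g_k^Tw+\frac12w^TAw$, and put $m=T$ in Step 3. By Lemma 2.1(i),
$$g_k^Tw_m\le0,\qquad\mathcal M(w_m)=-\tfrac12g_k^Tq_m(A)(I+\varphi_m(A))g_k\le0.$$
Thus $\mathcal M(s_k)\le0$, and the decrease in $f$ is at least $\|s_k\|^2/8-\|s_k\|^3/6\ge\|s_k\|^2/10$. In Step 2 we have $\|s_k\|\ge r/4$.

At a steep point $\|A\|\le2\|g_k\|$, so $\|Ap_t\|\le0.03\|g_k\|$. Since
$$w_m=-h\sum_{t<m}G_{m-1-t}(0)\,(g_k+Ap_t)\tag{2.4}$$
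and $G_j(0)>0$, we obtain $-g_k^Ts_k\ge0.94\|g_k\|\|s_k\|$. The remaining Taylor terms are at most $2r\|g_k\|\|s_k\|$, and (2.1) follows.

In the last assertion, Lemma 2.1(iv) gives $\|g_k+Aw_T\|\le3r$. Hence $\|g_{k+1}\|\le4r$ and $\lambda_{\min}(H_{k+1})\ge-\frac34-r$. ∎

Condition 2 by itself is compatible with the exponent $7/4$. Take $T$ of order $\sqrt\kappa\log(2\kappa)$, and on reaching Step 3 run Lanczos from a random vector. With high probability, $\tilde O(\sqrt\kappa)$ products give a unit vector $d$ with $d^TH_kd\le\lambda_{\min}(H_k)+\frac14$ [10, 15]. If $d^TH_kd\le-\frac12$, one of the steps $\pm d$ reduces $f$ by at least $\frac1{12}$. Otherwise Lemma 2.2 permits termination. By (2.4) and $q_T(0)\ge\frac12$, Step 3 is never reached at a steep point.

## 3. THE LOWER BOUND

**THEOREM 3.1** *For every $\theta\in(0,1]$ there is $c>0$ with the following property. Fix $L_1,L_2,\Delta,\sigma>0$ and let $L_*=\min\{L_1,(\Delta L_2^2)^{1/3}\}$. For each sufficiently small $\epsilon$ there are a dimension $n$, polynomially bounded in $1/\epsilon$, and a function $f\in C^\infty(\mathbb R^n)$ such that:*

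(i) *$f$ satisfies (1.2), $\sup f-\inf f\le\Delta$, and its fourth derivative is $O(\epsilon^{-1/2})$;*

(ii) *if $x_0$ is uniform in the ball $\|x\|\le\sigma$, then with probability at least $1-\epsilon$, every sequence from $x_0$ satisfying Conditions 1 and 2 has cost at least*
$$c\,\Delta^2L_*^{1/2}L_2^{3/4}\,\epsilon^{-13/4}$$
*when it first reaches an $\epsilon$-critical point.*

The function has two parts. The first forces a vector $v\in\mathbb R^N$ to shrink to size $O(2^{-N})$. The second presents $N$ saddles, whose unstable directions are the coordinates of $v$. Each coordinate must be amplified separately, and a quadratic term makes each doubling cost $\Omega(\sqrt\kappa)$ on average.

We repeatedly use the following fact, which follows by induction from the chain rule.

**(K)** *Suppose that a function depends locally on a block $w$ only through a smooth function of $w^TMw$ and the other variables, with $M$ symmetric. Then the $w$-component of $H^ig$ is $Mp(M)w$ for a polynomial $p$ of degree at most $i$.*

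Under Condition 1, therefore, a block that enters only through $\|w\|^2$ is multiplied by a scalar. Also, a variable whose gradient entry and Hessian row vanish does not move.

### 3.1. The Objective Function

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi(s)+\chi(1-s)=1$. Put
$$\Phi(s)=\int_{-\infty}^s\chi,\qquad P_c(s)=s-\Phi(s-c).$$
Thus $\Phi(s)=s-\frac12$ for $s\ge1$. The nondecreasing function $P_c$ equals $s$ for $s\le c$, and equals $c+\frac12$ for $s\ge c+1$.

Let smax be the convolution of $\max(a_1,\dots,a_5)$ with a smooth even probability density of compact support in $(-\frac12,\frac12)^5$. Then $\max a\le\operatorname{smax}a\le\max a+\frac12$, and the partial derivatives of smax are nonnegative and sum to one. Call $a_i$ *active* if $a_i>\max a-1$. Locally, smax does not depend on inactive arguments. If only one argument is active, smax equals it.

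In this construction $N$ is a large integer, $\kappa$ is any number in $[1,N^{1/3}]$, and
$$R=400/\theta,\qquad d=\lceil4N^4\kappa\rceil,\qquad M=\operatorname{diag}(i\kappa/d)_{i=1}^d.$$
The variables are $t\in\mathbb R^{N+1}$, $z,b,v\in\mathbb R^N$ and $u\in\mathbb R^d$. Write
$$y_j=(v,b_1,\dots,b_j),\qquad\rho_j=\sqrt{1+\|y_{j-1}\|^2+(b_j-R)^2}.$$
For $j=1,\dots,N$, let $F_j=\operatorname{smax}(a_1,\dots,a_5)$, where
$$\begin{aligned}
a_1&=4R-\Phi(t_j-2)-5R\big[\chi(z_j-1)+\chi(t_{j+1}-1)\big],\\
a_2&=P_{3R}(\rho_j)-5R\Big[\chi(z_j-1)+\chi(t_{j+1}-1)+\chi\Big(\sum_{i\ge j+2}t_i^2-1\Big)\Big],\\
a_3&=P_R(9-z_j)-5R\,\chi(t_{j+1}-2),\\
a_4&=P_R(4-t_{j+1}),\qquad a_5=0.
\end{aligned}$$
We have $0\le F_j\le4R+1$, and $F_j$ vanishes locally if $t_{j+1}\ge5$. Moreover,
$$a_1\text{ or }a_2\text{ active}\ \Longrightarrow\ z_j<2\text{ and }t_{j+1}<2\ \Longrightarrow\ a_3>7.\tag{3.1}$$

For the second part, put $\tau=t_{N+1}$, $e=u^TMu/N$, and
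$$V(v)=-P_2(v_1^2/2)-\sum_{j=2}^N\chi(|v_{j-1}|-1)\,P_2(v_j^2/2),$$
$$B=\Phi\big(P_{20}(e)+\tau/N-22\big)-\Phi(\tau/N-22),$$
$$F_*=-\Phi(\tau-2)+\Phi(\tau-25N)+\tfrac N2B+\chi(\tau/N-24)\,V(v).$$
Note that $-3N\le V\le0$, and that $F_*=-\Phi(\tau-2)$ when $\tau\le N$. Finally, set $F=F_*+\sum_jF_j$.

**LEMMA 3.2** *There is $C_0\ge1$, depending only on $\theta$, such that $\sup F-\inf F\le C_0N$, $\|\nabla^2F\|\le C_0\kappa$, and the third and fourth derivatives of $F$ have norm at most $C_0$. Where $\tau\le5$, we have $\|\nabla^2F\|\le C_0$.*

*Proof* The bound on the range is immediate. The derivatives of each $F_j$ are bounded independently of the dimension.

If $a_2$ is active in $F_j$, comparison with $a_1$ gives $t_j>2$, and comparison with $a_5$ gives $t_i<2$ for all $i>j$. At any point this happens for at most one $j$. Every other $F_j$ depends locally only on $(t_j,z_j,t_{j+1})$. These blocks are disjoint for even $j$, and also for odd $j$. The derivatives of $\sum_jF_j$ of orders two to four are therefore bounded.

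The same even–odd splitting applies to $V$. Since $|V|\le3N$ and $\|\nabla V\|=O(\sqrt N)$, multiplication by $\chi(\tau/N-24)$ preserves these bounds.

The term $B$ is independent of $e$ for $e\ge21$. Elsewhere $\|\nabla e\|=O(\sqrt{\kappa/N})$ and $\|\nabla^2e\|\le2\kappa/N$. Thus the $p$-th derivative of $NB$ is $O(N(\kappa/N)^{p/2})$, and $\kappa^3\le N$ completes the proof. ∎

### 3.2. Forced Contraction

Let $\bar x$ have $t_1=6$ and all other coordinates zero. Call a sequence *admissible* if it starts at distance less than one from $\bar x$, satisfies Condition 1 for $F$, has nonincreasing values, and satisfies
$$F(x_k)-F(x_{k+1})\ge\tfrac\theta6\|s_k\|\quad\text{whenever }\tau<5\text{ and }\|\nabla F\|\ge\tfrac16\text{ at }x_k.\tag{3.2}$$

**LEMMA 3.3** *Along an admissible sequence, $\|\nabla F\|\ge\frac16$ before the first iterate with $\tau\ge5$. At that iterate $\|v\|\le2^{1-N}R$, all $t_i\ge5$, and $u$ has not moved.*

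*Proof* Stage $j$ consists of the iterates from the first with $t_j\ge5$ up to, but excluding, the first with $t_{j+1}\ge5$. We prove by induction that, at its beginning:

- $t_i\ge5$ for $i\le j$;
- $u$ and the variables $z_i,b_i,t_{i+1}$ with $i\ge j$ have their initial values;
- $\|y_{j-1}\|\le2R$ and $\|v\|\le2^{1-j}\|y_{j-1}\|$.

These statements hold for $j=1$.

While $t_{j+1}<5$ and the later variables have their initial values, only $a_1$ is active in each $F_i$ with $i>j$. Up to a constant, $F$ then coincides locally with
$$\psi=\sum_{i\le j}F_i-\Phi(t_{j+1}-2)\ \ge\ -\tfrac52.$$
So the later variables do not move in any step from stage $j$.

We shall show that, throughout the stage,
$$t_j\ge5,\qquad\rho_j<3R,\qquad9-z_j<R,\qquad4-t_{j+1}<R.\tag{3.3}$$
As long as (3.3) holds, the $F_i$ with $i<j$ vanish locally. The earlier $t_i$ stay fixed, and by (K) the vector $y_{j-1}$ is only multiplied by scalars.

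We also have $\|\nabla F\|\ge\frac16$ under (3.3). Indeed, some partial derivative of smax in $F_j$ is at least $\frac15$, and all contributions to the derivatives in $t_j,z_j,t_{j+1}$ are nonpositive. If that partial derivative belongs to $a_1$, $a_3$ or $a_4$, the claim follows. If it belongs to $a_5$, then $t_{j+1}>3$ and $-\Phi(t_{j+1}-2)$ has slope $-1$. If it belongs to $a_2$, then (3.1) gives $\rho_j>6$, so $\|\nabla\rho_j\|>\frac56$.

Let $x^*$ be the first iterate of the stage at which $a_3$ is active. Up to and including $x^*$, or throughout the stage if there is no such iterate, $z_j$ and $t_{j+1}$ have their initial values. At the beginning of the stage $\psi\le4R-\frac52$. Monotonicity and $\psi\ge a_1$ therefore keep $t_j\ge5$.

At the beginning we also have $\rho_j\le2.5R$, and $\rho_j$ cannot change before $a_2$ is active. From then on $\psi\le2.5R+\frac32$, and $\psi\ge a_2$ keeps $\rho_j<3R$. Thus (3.3) holds up to $x^*$.

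At $x^*$ we have $\max a<11$, so
$$\psi<11.5,\qquad\rho_j<11,\qquad t_j>4R-9.$$
Within the stage, $\psi$ can fall by at most a further $14$. By induction on the iterates, (3.2) keeps the rest of the stage within distance $84/\theta$ of $x^*$. This preserves (3.3) and gives $\rho_j<R/4$.

It remains to examine the step that leaves the stage, which may be long. The variable $t_{j+1}$ first moves from an iterate where $a_4$ is active. There $\psi<6.5$, and this inequality persists. By (3.1), both $a_1$ and $a_2$ are inactive from that iterate to the end of the stage. The last step therefore changes neither $t_j$ nor $y_j$.

Consequently $\rho_j<R/4$ at the beginning of the next stage. This gives $\|y_{j-1}\|<R/4$ and $|b_j-R|<R/4$. Hence $\|y_j\|\le2R$ and $\|y_{j-1}\|\le\frac12\|y_j\|$, which completes the induction. ∎

### 3.3. The Cost of Amplification

A single Krylov step can amplify a coordinate by an arbitrary factor. The next lemma limits the combined effect of all steps.

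**LEMMA 3.4** *Let $Q$ be a polynomial of degree at most $D$, with zeros $\zeta_i$. Suppose that $Q(0)=1$ and $|Q|\le S$ on $[0,\kappa]$. Then, for every $C>0$,*
$$\sum_i\log(1+C/|\zeta_i|)\le\log S+\pi D\sqrt{C/\kappa}.$$

*Proof* Bernstein's inequality [1] gives $|Q(\zeta)|\le Se^{D\alpha}$ inside the ellipse $|\zeta|+|\zeta-\kappa|=\kappa\cosh\alpha$. Since $\operatorname{arccosh}(1+2s/\kappa)\le2\sqrt{s/\kappa}$, Jensen's formula on $|\zeta|=s$ yields
$$\sum_i\log^+(s/|\zeta_i|)\le\log S+2D\sqrt{s/\kappa}.$$
Integrate against the probability density $C/(s+C)^2$ on $(0,\infty)$. The integral of $\log^+(s/a)$ is $\log(1+C/a)$, and that of $\sqrt s$ is $\pi\sqrt C/2$. ∎

**LEMMA 3.5** *Suppose that an admissible sequence starts with $|u_i|\ge\eta$ for all $i$. Suppose that it reaches, at cost $D\le N^2\sqrt\kappa$, a point with $\|\nabla F\|<\frac16$ and $\lambda_{\min}(\nabla^2F)>-1$. Then, for an absolute constant $C$,*
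$$N\log(2^{N-1}/R)\le\log\big(2\sqrt{20Nd}/\eta\big)+\pi D\sqrt{C/\kappa}.\tag{3.4}$$

*Proof* By Lemma 3.3 the sequence reaches $\tau\ge5$, first at some iteration $k_0$. The function $F_*$ is nonincreasing in $\tau$. It equals $-\frac52$ at $\tau=5$ and exceeds that value for $\tau<5$. Since the $F_j$ are nonnegative and vanish at $k_0$, monotonicity keeps $\tau\ge5$. Thus $F=F_*$ near every subsequent iterate.

*The block $u$ stays bounded.* Initially $e<1$, so $u$ first moves from a point with $\tau>21N$. From then on $F_*\le-20N$, which forces $\tau\ge20N$. If $e\ge20$ at such a point, then $B\ge\Phi(18)=17.5$ and
$$F_*\ge-25N+8.75N-3N>-20N.$$
This is impossible, so $e<20$ at every iterate.

By (K), step $k$ replaces $u$ by $Q_k(M)u$, where $Q_k(0)=1$ and $\deg Q_k\le m_k$. When $\tau>24N$, the function $F$ is locally the sum of $\frac12u^TMu$ and a function of $(\tau,v)$. For these steps we write $s_k=p_k(H_k)g_k$ with $\deg p_k<m_k$, and choose $Q_k(\zeta)=1+\zeta p_k(\zeta)$.

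Let $Q=\prod_kQ_k$. The bound $e<20$ gives $|Q(i\kappa/d)|\le\sqrt{20Nd}/\eta$ for $i=1,\dots,d$. Markov's inequality [1] states that $\max|Q'|\le(2D^2/\kappa)\max|Q|$ on $[0,\kappa]$. Since $d\ge4D^2$, it follows that
$$\max_{[0,\kappa]}|Q|\le2\sqrt{20Nd}/\eta.\tag{3.5}$$

*Every coordinate of $v$ must become large.* For $5\le\tau\le25N$ we have $\partial F/\partial\tau\le-\frac12$, so $\tau>25N$ at the final point. Suppose that some $|v_j|<2$ there, and take the least such $j$. If $|v_j|\ge1$, then $|\partial F/\partial v_j|\ge1$. Otherwise $\partial^2F/\partial v_j^2=-1$. Both are excluded, so all $|v_j|\ge2$ at the final point.

Let $k_j>k_0$ be the first subsequent iteration with $|v_j|>1$. For $j\ge2$, the variable $v_j$ does not move while $|v_{j-1}|\le1$ and $|v_j|\le1$. Therefore $k_0<k_1<\dots<k_N$, and $|v_j|\le2^{1-N}R$ at iteration $k_{j-1}$.

*Growth in one step.* Let $k_{j-1}\le k<k_j$. If $\tau\le24N$, then $v$ does not move. Otherwise, in the $(\tau,v)$ block, the gradient entries and the absolute row sums of the Hessian are bounded by an absolute constant $C_1\ge1$.

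For the variable $v_j$, the gradient entry is at most $|v_j|$ in modulus, the diagonal Hessian entry is at most one in modulus, and the off-diagonal entries have absolute sum at most $C_1|v_j|$. Let $\alpha_i$ be the modulus of the $v_j$-component of $H_k^ig_k$. Then
$$\alpha_0\le|v_j|,\qquad\alpha_{i+1}\le\alpha_i+C_1^{i+2}|v_j|.$$
Hence $\alpha_i\le C^{i+1}|v_j|$ with $C=2C_1$. Writing $Q_k(\zeta)=\sum_ic_i\zeta^i$, we see that the step multiplies $|v_j|$ by at most
$$\sum_i|c_i|C^i\le\prod_{Q_k(\zeta)=0}(1+C/|\zeta|),$$
where zeros are counted with multiplicity.

The $N$ intervals $[k_{j-1},k_j)$ are disjoint. The corresponding product over the zeros of $Q$ is therefore at least $(2^{N-1}/R)^N$. Lemma 3.4 and (3.5) give (3.4). ∎

*Proof of Theorem 3.1* Set
$$\gamma=\sqrt{L_2\epsilon},\qquad\omega=\frac{12C_0^2\gamma}{L_2},\qquad N=\Big\lfloor\frac{\Delta}{2C_0\gamma\omega^2}\Big\rfloor,\qquad\kappa=\min\Big\{\frac{L_1}{2C_0\gamma},N^{1/3}\Big\}.$$
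Let $x'$ consist of the first $n_0=4N+1+d$ coordinates of $x\in\mathbb R^n$, and define
$$f(x)=2\gamma\omega^2F(\bar x+x'/\omega).$$
Lemma 3.2 gives (i).

If $\|\nabla F\|\ge\frac16$, then $\|g\|\ge4C_0^2\epsilon$. If also $\tau<5$, then $\|H\|^2\le4C_0^2\gamma^2\le L_2\|g\|$, so the point is steep. Thus Condition 2 implies (3.2). At an $\epsilon$-critical point, $\|\nabla F\|<\frac16$ and $\lambda_{\min}(\nabla^2F)\ge-\frac12$.

Take $n=n_0+\lceil2\sigma^2n_0/(\epsilon\omega^2)\rceil$. Since $\mathbb E\|x_0'\|^2\le\sigma^2n_0/n$, we have $\|x_0'\|<\omega$ with probability at least $1-\epsilon/2$. Each coordinate of $x_0$ has density at most $n/\sigma$. Hence, with probability at least $1-\epsilon/2$, all initial $|u_i|$ are at least $\eta=\epsilon\sigma/(4\omega nd)$.

On both events, every sequence in (ii) gives an admissible sequence. The logarithm on the right of (3.4) is $O(\log(1/\epsilon))$, while the left side exceeds $N^2/2$ for small $\epsilon$. The cost is therefore at least an absolute constant times $N^2\sqrt\kappa$, which is the stated bound. ∎

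## 4. COMPLEXITY ANALYSIS OF THE ALGORITHM

We return to the scaling $\epsilon=L_2=1$ and the notation of Section 2.

**THEOREM 4.1** *Suppose, in addition to the assumptions of Section 1, that the third derivative of $f$ is $L_3$-Lipschitz. Let $x_0$ be uniform in a ball of radius $\sigma$, let $\delta\in(0,1)$, and put*
$$X=n(2+\kappa)(2+\Delta)(1+L_3)(1+1/\sigma)/\delta.$$
*For a large absolute constant $C$, take $T=\lceil C\sqrt\kappa(1+\Delta)\log^3X\rceil$. Then the algorithm terminates at cost*
$$O\big(\sqrt\kappa\,(1+\Delta)^2\log^5X\big),$$
*and returns an $\epsilon$-critical point with probability at least $1-\delta$.*

In the original units, and for small $\epsilon$, this is $\tilde O(\Delta^2L_1^{1/2}L_2^{3/4}\epsilon^{-13/4})$. For the functions of Theorem 3.1 and fixed $\delta$, we have $\log X=O(\log(1/\epsilon))$.

The first lemma bounds a perturbation at the start of an iteration in terms of the perturbation at its end.

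**LEMMA 4.2** *Let $H$ be symmetric with $\|H\|\le\kappa$, let $A=H+\frac14I$, and let $m\le T$. Suppose that $y_{-1}=y_0=0$ and*
$$y_{t+1}=(I-hA)\big((1+\beta)y_t-\beta y_{t-1}\big)-h(Hu+b_t),\qquad\|b_t\|\le b,$$
*for $0\le t<m$. With $e=u+y_m/4$, we have*
$$\|u-J_m(A)^{-1}e\|\le16\ell b,\qquad\max_t\|y_t\|\le\|y_m\|+T^2(\|u\|+b).$$

*Proof* Solving the recurrence gives $e=J_m(A)u-\frac h4\sum_{t<m}G_{m-1-t}(A)b_t$. The first inequality follows by summing Lemma 2.1(ii).

For the second, let $c=h(\kappa\|u\|+b)$. Split $y_t=y_t^++y_t^-$ according to the nonnegative and negative spectrum of $A$. Lemma 2.1(i) gives $\|y_t^+\|\le T^2c$. On the negative subspace $(I-hA)^{-1}$ has norm at most one, so
$$(1+\beta)\|y_t^-\|\le\|y_{t+1}^-\|+\beta\|y_{t-1}^-\|+c.$$
By induction, $\|y_{t+1}^-\|-\|y_t^-\|\ge-(t+1)c$. Hence $\|y_t^-\|\le\|y_m\|+T^2c$. ∎

Write $w_t(x)$ and $p_t(x)$ for the vectors (2.2) generated at $x$. By Lemma 2.2, the algorithm can fail only if an iterate belongs to
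$$\mathcal B=\{x:\ \lambda_{\min}(H(x))\le-\tfrac34,\ \ \|w_t(x)\|<r\text{ for all }t\le T\}.$$

**LEMMA 4.3** *Let $\eta=32h^{-1}(1+\sqrt h/10)^{1-T}$. In any ball of radius $\zeta\le r$, the set $\mathcal B$ occupies a fraction at most $n\eta/\zeta$ of the volume.*

*Proof* Fix a point of $\mathcal B$ in the ball, and let $v$ be a leftmost unit eigenvector of its Hessian. Let $x$ and $x'=x+u$ be points of $\mathcal B$ in the ball, with $u$ parallel to $v$. The differences $y_t=w_t(x')-w_t(x)$ satisfy Lemma 4.2 with $H=H(x)$, $m=T$ and
$$b_t=(H(x')-H(x))p_t(x')+g(x')-g(x)-H(x)u.$$
Here $\|b_t\|\le4r\|u\|$ and $\|e\|\le1$.

Let $\Pi$ project onto the eigenspaces of $H(x)$ with eigenvalues at most $-\frac12$. Then $\|(I-\Pi)v\|\le8\zeta$, so $\|\Pi u\|\ge0.9\|u\|$. By Lemma 2.1(i) and (iii), $\|\Pi J_T(A)^{-1}\|\le\eta/2$. Lemma 4.2 now gives
$$0.9\|u\|\le\eta/2+0.32\|u\|.$$
Thus every line parallel to $v$ meets $\mathcal B$, within the ball, in a set of diameter at most $\eta$. Integrating over these lines proves the result. ∎

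*Proof of Theorem 4.1* Step 2 is executed at most $K=\lceil160\Delta/r^2\rceil$ times. The cost is therefore at most $(K+1)T$, which is the stated bound. It remains to estimate the probability that an iterate lies in $\mathcal B$.

*Fixing the inner iteration counts.* Fix a list $(m_0,\dots,m_{k-1})$ with $k\le K$. There are at most $(T+1)^K$ such lists. Running the recurrences with these prescribed lengths defines a $C^1$ map $\Psi:x_0\mapsto x_k$ on all of $\mathbb R^n$.

Let $S$ be the set of starting points that actually produce this list and lie at distance at least $\sigma\delta/(2n)$ from the boundary of the starting ball. The excluded shell has probability at most $\delta/2$.

Collect $x_0,\dots,x_k$ and all the inner vectors $w_t$ in a vector $Z$. It has at most $n_1=n(K+1)(T+1)$ coordinates. Let $\Xi(Z)$ consist of the residuals of the recurrences for $w_{t+1}$, the residuals of the updates in Step 2, and the vector $x_k$. The trajectory $Z(x)$ from $x$ satisfies $\Xi(Z(x))=(0,\Psi(x))$. The residual equations are unit triangular in the variables other than $x_0$, so
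$$|\det D\Xi(Z(x))|=|\det D\Psi(x)|.\tag{4.1}$$
We measure these vectors by the largest Euclidean norm of their blocks.

*A bound on the inverse.* Let $x\in S$, and suppose that $D\Xi(Z(x))\dot Z$ has norm at most one. Then $\|\dot x_k\|\le1$. At outer iteration $i$, every $p_t$ has norm at most $3r$. Lemma 4.2 therefore applies with
$$u=\dot x_i,\qquad b=3r\|\dot x_i\|+4\kappa,\qquad\|e\|\le\|\dot x_{i+1}\|+1.$$
Since $J_m\ge\frac12$ and $48\ell r\le\frac14$, its first inequality gives
$$\|\dot x_i\|\le3\|\dot x_{i+1}\|+90\ell\kappa.$$
Its second inequality then bounds the inner variables. Thus $\|D\Xi(Z(x))^{-1}\|\le\Lambda$, where $1\le\Lambda=O(3^K\kappa T^3)$. Within unit distance of $Z(x)$, the derivative $D\Xi$ is $\Gamma$-Lipschitz, where $1\le\Gamma=O(1+L_3)$.

*Moving the last iterate.* Put
$$\zeta=\min\Big\{r,\ \frac1{8n_1\Lambda^2\Gamma},\ \frac{\sigma\delta}{4n\Lambda}\Big\},$$
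and fix $\xi$ with $\|\xi\|\le\zeta$. On the ball of radius $1/(2\Lambda\Gamma)$ about $Z(x)$, the map $Z\mapsto Z-D\Xi(Z(x))^{-1}\Xi(Z)$ is $\frac12$-Lipschitz. Hence $\Xi$ is injective there, and the contraction principle gives a trajectory $Z(x')$ with
$$\Psi(x')=\Psi(x)+\xi,\qquad\|Z(x')-Z(x)\|\le2\Lambda\zeta.$$
The point $x'$ lies in the starting ball. By (4.1),
$$0<|\det D\Psi(x')|\le(1+2\Lambda^2\Gamma\zeta)^{n_1}|\det D\Psi(x)|\le2|\det D\Psi(x)|.$$
The assignment $x\mapsto x'$ is injective on $S$. Indeed, two points with the same image have the same value of $\Psi$, and their trajectories are at distance at most $4\Lambda\zeta\le1/(2\Lambda\Gamma)$.

*The probability of failure.* Let $\pi_0$ be the density of $x_0$, and put
$$\nu(y)=\sum_{x\in S,\ \Psi(x)=y}\frac{\pi_0(x)}{|\det D\Psi(x)|}.$$
Define $\nu^+(y)$ by the same sum over all preimages with nonzero determinant. By the area formula [11], $\nu$ is the density of $\Psi(x_0)$ on the event $x_0\in S$, and $\int\nu^+\le1$.

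We have shown that $\nu(y)\le2\nu^+(y+\xi)$. Average over $\xi$ uniform in the ball of radius $\zeta$, and apply Lemma 4.3:
$$\int_{\mathcal B}\nu\le2\int\nu^+(y)\,\mathbb P_\xi(y-\xi\in\mathcal B)\,dy\le\frac{2n\eta}\zeta.$$
The total failure probability is therefore at most
$$\frac\delta2+(T+1)^K\,\frac{64n}{h\zeta}\,(1+\sqrt h/10)^{1-T}.$$
The last factor is at most $\exp(-T/(50\sqrt\kappa))$. The logarithm of $128n(T+1)^K/(h\zeta\delta)$ is $O((1+\Delta)\ell^3+\log X)$, and $\ell=O(\log C+\log X)$. For a sufficiently large absolute $C$, the second term is thus at most $\delta/2$. ∎

## 5. CONCLUSIONS

For randomly started methods satisfying Conditions 1 and 2 with $\theta\le\frac12$, the optimal complexity exponent for second-order criticality is $13/4$. This statement concerns problems whose dimension and third-derivative Lipschitz constant are polynomially bounded in $1/\epsilon$. When $L_1^3\le\Delta L_2^2$, the two bounds also agree in $\Delta$, $L_1$ and $L_2$, up to logarithms.

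The Krylov space of the gradient can thus supply all the negative curvature that a method needs, as anticipated in [8]. In the worst case, however, it costs a factor of order $\epsilon^{-3/2}$ more than random Lanczos vectors, again up to logarithms. The analysis does not cover rounding errors, preconditioning, or directions carried over from earlier iterations. Whether such stored directions can recover the exponent $7/4$ without fresh random vectors is left open.
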